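# Robust Mean Estimation When the Auxiliary Distribution Has Seen the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary samples often come from a generative model tuned on the very samples it is meant to augment. We determine what they are worth for mean estimation when the model is known only to lie within Wasserstein-2 distance $\epsilon$ of the target. For a fixed auxiliary distribution, a weighted average adds the precisions of the two sources. We show that data reuse can remove this gain for every estimator. Consider $n$ samples from $\mathcal N(\mu,\sigma^2I_d)$ and unlimited auxiliary samples. If $d\ge2$ and $n\epsilon^2/\sigma^2\le d-1$, the min-max mean square error (MSE) is exactly $\epsilon^2$, so the true samples add nothing. The sharp threshold is $d-\frac12+o(1)$. If $d=1$, the true samples always help, and we solve the problem for every $\epsilon$. The optimal estimator corrects the auxiliary mean by a *periodic* function of the observed discrepancy, a clipped Jacobi elliptic sine. When the Wasserstein guarantee holds in mean square, we also find the exact risk for general distributions, all sample sizes, and any number of held-out samples.

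## I. Introduction and Motivation

A practitioner with few samples from a target distribution $\mathbb P$ can draw many more from a simulator or a pretrained generator $\mathbb Q$. Han, Akhtiamov, Ghane and Hassibi [1] model this by assuming $\mathcal W_2(\mathbb P,\mathbb Q)\le\epsilon$, and derive the best linear estimator of the mean of $\mathbb P$ for a large auxiliary sample. In their solution the two sources cooperate. With $n$ true samples of total variance $\tau^2$ and unlimited auxiliary samples, the reciprocal of the worst-case MSE is $n/\tau^2+1/\epsilon^2$.

That analysis fixes $\mathbb Q$ before the true samples are drawn. When true samples are scarce, however, the same ones are likely to be used to calibrate the simulator or fine-tune the generator. This raises three questions. Do the sources still cooperate if $\mathbb Q$ has seen the data? Can a nonlinear estimator recover what a linear one loses? What is gained by withholding samples from the generator?

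Earlier work on borrowing under a Wasserstein constraint assumes independent datasets [1], [2]. The scalar Gaussian version of that problem is the bounded normal mean problem. Its solution is a hyperbolic tangent for small radii [3], and no closed form is known for general radii. Chao and Dobriban [4] find exact risks when only a perturbed sample is observed, including perturbations coordinated across data points. Oblivious and adaptive corruptions of a single sample are compared in [5]. Here the estimator also holds the clean sample on which the adversary based its choice. Generators trained on the true sample alone are studied in [6], [7]. Those add no information, by data processing. Ours may carry outside knowledge of $\mathbb P$, as a pretrained model does.

A second line of work concerns the fusion of estimates with unknown correlation. Covariance intersection [8] and its split variant are optimal among linear rules under second-moment constraints [9]. Our Theorem 3 combines their convexity argument with the least favorable perturbations of [4]. The hard constraint $\mathcal W_2\le\epsilon$ is not a second-moment constraint, and it requires different constructions. Filters that combine random and bounded errors appear in [10], and games in which an adversary chooses a least informative message appear, on finite spaces, in [11]. To our knowledge, the exact solutions in Theorems 1 and 2 are new.

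Section II defines the model and Section III states the results. Section IV proves Theorem 1, and Section V evaluates the formulas numerically. The other two theorems are proved in the appendices.

## II. Problem Formulation

All distributions are on $\mathbb R^d$ and have finite second moments. We write $|\cdot|$ for the Euclidean norm. The squared distance $\mathcal W_2(\mathbb P,\mathbb Q)^2$ is the least value of $\mathbb E|X-Z|^2$ over couplings of $X\sim\mathbb P$ and $Z\sim\mathbb Q$. Let $X_1,\dots,X_n$ be i.i.d. from $\mathbb P$, which has mean $\mu$ and covariance $\Sigma_X$.

**Definition 1.** For $0\le m\le n$, a *generator that has seen $m$ samples* is a random distribution $\mathbb Q$ such that $(X_1,\dots,X_m,\mathbb Q)$ is independent of $(X_{m+1},\dots,X_n)$. The rule producing $\mathbb Q$ may depend on $\mathbb P$ and is unknown to the estimator. Given $\mathbb Q$ and the $X_i$, the auxiliary samples $Z_1,\dots,Z_N$ are i.i.d. from $\mathbb Q$.

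Denote the mean and covariance of $\mathbb Q$ by $\mu_Z,\Sigma_Z$, and the sample means by $\bar X,\bar Z$. Since $\mathbb Q$ is random, closeness at radius $\epsilon>0$ has two readings:

$$\text{(AS)}\quad \mathcal W_2(\mathbb P,\mathbb Q)\le\epsilon\ \text{ almost surely},\qquad\qquad \text{(MS)}\quad \mathbb E\,\mathcal W_2(\mathbb P,\mathbb Q)^2\le\epsilon^2 .$$

Let $\|\cdot\|$ be the Frobenius, trace or operator norm, and set $\kappa=\sqrt d$, $1$ or $d$ respectively. Then $\operatorname{Tr}\Sigma\le\kappa\|\Sigma\|$ for covariance matrices, with equality for multiples of $I$. We use the normalized objective of [1]:

$$R=\inf_f\ \sup_{\|\Sigma_X\|\ge\delta^2}\ \sup_{\mathbb Q}\ \frac{\mathbb E|f(X,Z)-\mu|^2}{\|\Sigma_X\|}.\tag{1}$$

The infimum is over all measurable estimators. We write $R_{\rm AS}$ or $R_{\rm MS}$ according to the constraint on the generator. The problem posed in [1] is $R_{\rm AS}$ with $m=0$.

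We also study the *Gaussian location model with full reuse*. Here $\mathbb P=\mathcal N(\mu,\sigma^2I)$ with $\sigma$ known, $m=n$, and (AS) holds. The estimator is given $\mathbb Q$ itself, which we write as $N=\infty$, and $\mathbb Q$ need not be Gaussian. Put

$$\rho=\epsilon\sqrt n/\sigma,$$

and let $V_d(\rho)$ be the min-max MSE divided by $\sigma^2/n$. In this model we use units in which $\sigma^2/n=1$, so that $\epsilon=\rho$. Lower bounds for $N=\infty$ hold for every $N$, since an estimator that knows $\mathbb Q$ can simulate the $Z_j$.

## III. Main Results

We begin by reducing the Gaussian model to a game between two vectors. Throughout, $G\sim\mathcal N(0,I_d)$.

**Lemma 1.** *(Reduction to a hint)*

*(a) $V_d(\rho)$ is the min-max MSE for estimating $\mu$ from $\bar X\sim\mathcal N(\mu,I)$ and a hint $H$ that satisfies $|H-\mu|\le\rho$ and is otherwise arbitrarily coupled with $\bar X$.*

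*(b) If $|M-G|\le\rho$ almost surely, then $V_d(\rho)\ge\mathbb E\,|G-\mathbb E[G\mid M]|^2$.*

*(c) $V_d(\rho)\le\min\{\rho^2,d\}$. Moreover, $V_d(\rho)$ is nondecreasing and $V_d(\rho)/\rho^2$ is nonincreasing.*

*Proof.* (a) Since $|\mu_Z-\mu|\le\mathcal W_2(\mathbb P,\mathbb Q)$, the estimator can use $H=\mu_Z$. Conversely, the generator can output $\mathcal N(H,\sigma^2I)$, with $(\bar X,H)$ independent of the residuals $X_i-\bar X$. The residuals then only randomize the estimator, which does not help, by Jensen's inequality.

(b) For each $\mu$, take $\bar X=\mu-G$ and $H=\bar X+M$. Write the estimator as $f(\bar X,M)$. Its average risk over $\mu$ in the centered ball $B_T$ of radius $T$ is

$$\frac1{\operatorname{vol}B_T}\int\mathbb E\big[|f(x,M)-x-G|^2\,\mathbf 1\{x+G\in B_T\}\big]dx .$$

If $|x|\le T-L-\rho$, the indicator equals one on $\{|M|\le L\}$. The integrand is then at least $\mathbb E[\,|G-\mathbb E[G\mid M]|^2\mathbf 1\{|M|\le L\}]$. Let $T\to\infty$ and then $L\to\infty$.

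(c) The estimators $H$ and $\bar X$ give the upper bound, and increasing $\rho$ admits more hints. Finally, $V_d(\rho)/\rho^2$ is the value of the game with hint radius $1$ and noise level $1/\rho$. Less noise cannot hurt, because the estimator can add its own. ∎

For the scalar case, let $q=e^{-\pi^2/(2\rho^2)}$ and define

$$\theta_2(z)=\sum_{j\in\mathbb Z}q^{(j+1/2)^2}e^{i(2j+1)z},\qquad \theta_3(z)=\sum_{j\in\mathbb Z}q^{j^2}e^{2ijz}.$$

Let $\operatorname{sn}$ be the Jacobi elliptic sine with modulus $k=\theta_2(0)^2/\theta_3(0)^2\in(0,1)$ and quarter period $K=\frac\pi2\theta_3(0)^2$.

**Theorem 1.** *(Optimal estimator for $d=1$) For any $\rho>0$, let $h$ be the odd function determined by $h(x+2\rho)=-h(x)$ and*

$$h(x)=\min\big\{x,\ \rho\sqrt k\,\operatorname{sn}(Kx/\rho)\big\},\qquad 0\le x\le\rho .$$

*Then the estimator*

$$\hat\mu=\mu_Z-h(\mu_Z-\bar X)\tag{2}$$

*is min-max optimal, and*

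$$V_1(\rho)=\mathbb E\big(\rho-h(G+\rho)\big)^2<\min\{\rho^2,1\}.$$

*Up to null sets, (2) is the only optimal estimator of the form $\bar X+g(\mu_Z-\bar X)$. As $\rho\to0$,*

$$1-V_1(\rho)/\rho^2\sim2e^{-\pi^2/(4\rho^2)}.\tag{3}$$

**Theorem 2.** *(No gain for $d\ge2$) For each $d\ge2$ there is a threshold $\rho_d$ such that $V_d(\rho)=\rho^2$ if and only if $\rho\le\rho_d$. It satisfies*

$$d-1\le\rho_d^2\le(\mathbb E|G|)^2<d,\qquad\text{and}\qquad \rho_d^2=d-\tfrac12+o(1)\ \text{ as }d\to\infty .$$

*In particular, $\min\{\rho^2,d-1\}\le V_d(\rho)\le\min\{\rho^2,d\}$ for all $\rho$.*

**Theorem 3.** *(Finite samples and held-out data) Let $r^2=\epsilon^2/(\kappa\delta^2)$. If $mr^2<1$, let $\gamma_0$ be the positive root of $m(r^2+\gamma_0)^2+\gamma_0^2=r^2$. Otherwise let $\gamma_0=0$. With the convention $1/0=\infty$, put*

$$\gamma=\min\Big\{\gamma_0,\frac1{N-1}\Big\},\quad t=\frac{N\gamma}{1+\gamma},\quad v=r^2+\gamma,\quad n_{\rm eff}=n+t\Big(\frac1v-m\Big).$$

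*For all $n,N,d\ge1$ and $0\le m\le n$, we have $R_{\rm MS}=\kappa/n_{\rm eff}$. An optimal estimator is*

$$f^*=\frac1{n_{\rm eff}}\Big((1-t)\sum_{i\le m}X_i+\sum_{i>m}X_i+\frac tv\,\bar Z\Big).\tag{4}$$

*Moreover, for every $\eta\in(0,1)$,*

$$\frac{1-\eta}{1+\eta}\big(1-2e^{-d\eta^2/8}\big)R_{\rm MS}\le R_{\rm AS}\le R_{\rm MS}.\tag{5}$$

The contrast between Theorems 1 and 2 has a geometric explanation. To reach the value $\rho^2$ in Lemma 1(b), the generator must write $G$ as $M$ plus a conditionally centered step of length exactly $\rho$. On the line, such a step is an independent fair choice of $\pm\rho$. This would force the Gaussian characteristic function to vanish at $\pi/(2\rho)$, which it does not. The correction in (2) has period $4\rho$ and exploits exactly this frequency. In higher dimensions the direction of the step can vary with $M$, and the obstruction disappears.

Theorem 2 also applies to the distribution-free objective (1). Taking $\sigma^2=\kappa\delta^2/d$ gives $\rho^2=dnr^2$, and the estimator $\mu_Z$ has MSE at most $\epsilon^2$ for every $\mathbb P$. Hence

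$$R_{\rm AS}=\epsilon^2/\delta^2\qquad\text{if } m=n,\ N=\infty\text{ and }nr^2\le1-1/d .$$

Theorem 3 measures the cost of each reused sample. For $m=0$ and $r\ge1/(N-1)$, it gives $n_{\rm eff}=n+(r^2+\frac1{N-1})^{-1}$. This is the large-$N$ value of [1] with $N$ replaced by $N-1$, the same correction that appears in [4]. For general $m$,

$$n_{\rm eff}\to(n-m)+\max\{m,1/r^2\}\qquad\text{as }N\to\infty .$$

Held-out samples therefore add their precision, while only the better of the reused samples and the generator counts. This occurs at finite $N$ too. The estimator (4) discards the auxiliary samples when $mr^2\ge1$, and discards the reused samples when $\gamma_0\ge1/(N-1)$. By (5), it is also asymptotically optimal under (AS) as $d\to\infty$, uniformly in all other parameters.

## IV. Proof of Theorem 1

We bound the error of (2) pointwise, and then construct a generator for which (2) is the posterior mean and the bound is attained. Write

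$$G=\mu-\bar X,\qquad M=\mu_Z-\bar X,\qquad g(x)=x-h(x),\qquad \ell(y)=\rho-h(y+\rho).$$

The error of (2) is $g(M)-G$, and $|M-G|\le\rho$. We use the following standard facts [12]. On $[0,K]$, the function $\operatorname{sn}$ increases from $0$ to $1$, and its derivative $\operatorname{cn}\cdot\operatorname{dn}$ decreases. Also,

$$\sqrt k\,\operatorname{sn}(K+2Kz/\pi)=\theta_2(z)/\theta_3(z).\tag{6}$$

**Step 1: Upper bound.** On $[0,\rho]$, the function $h$ is concave and nondecreasing, with $h(0)=0$ and $h(x)\le x$. Its slopes there lie in $[0,1]$. By symmetry $h$ is 1-Lipschitz on $\mathbb R$, so $g$ is nondecreasing.

Since $|h|\le\rho\sqrt k<\rho$, the function $\ell$ is positive. The symmetries of $h$ show that $\ell$ is even and that

$$\ell(y)+\ell(y+2\rho)=2\rho,\qquad g(y\pm\rho)=y\pm\ell(y).\tag{7}$$

Monotonicity of $g$ now gives $|g(M)-G|\le\ell(G)$ for every generator. Thus the risk of (2) is at most $\mathbb E\,\ell(G)^2$.

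**Step 2: A formula for $\ell$.** Let $\varphi$ be the standard normal density and $F(u)=\sum_{j\in\mathbb Z}\varphi(u+4\rho j)$. With $z=\pi u/(2\rho)$, Poisson summation gives $F(u)=\frac1{4\rho}\sum_jq^{j^2/4}e^{ijz}$. Hence

$$F(u)+F(u+2\rho)=\frac{\theta_3(z)}{2\rho},\qquad F(u)-F(u+2\rho)=\frac{\theta_2(z)}{2\rho}.\tag{8}$$

For $|u|\le\rho$ we have $\ell(u)=\rho-h(\rho-|u|)\le\rho$. By (6) and (8),

$$\ell(u)=\max\Big\{|u|,\ \frac{2\rho F(u+2\rho)}{F(u)+F(u+2\rho)}\Big\}.\tag{9}$$

Let $\nu=\ell\varphi$. For $|u|<\rho$ define

$$\Delta(u)=\sum_{j\in\mathbb Z}(-1)^j\nu(u+2\rho j)=\ell(u)F(u)-\big(2\rho-\ell(u)\big)F(u+2\rho),$$

and set $\Delta=0$ elsewhere. The function $\Delta$ is even. By (9), it is nonnegative and vanishes unless $\ell(u)=|u|$.

**Step 3: A decomposition of $\nu$.** Define the even function

$$J(x)=\sum_{j\ge0}(-1)^j\,\nu(|x|+\rho+2\rho j).$$

For $|y|\ne\rho$,

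$$\nu(y)=J(y-\rho)+J(y+\rho)+\Delta(y).\tag{10}$$

Indeed, for $|y|>\rho$ the two series cancel except for the term $\nu(y)$. For $|y|<\rho$ they cancel the terms with $j\neq0$ in $\Delta(y)$.

We claim that $J>0$ almost everywhere. For almost every $x$, we can write $|x|+\rho=u+2\rho p$ with $|u|<\rho$ and an integer $p\ge1$. Put $\nu_j=\nu(u+2\rho j)$, so that

$$J(x)=(\nu_p-\nu_{p+1})+(\nu_{p+2}-\nu_{p+3})+\cdots .$$

- Suppose $p$ is odd. The value of $\ell$ at odd indices is $2\rho-\ell(u)\ge\ell(u)$, and $\varphi$ is strictly decreasing on $(0,\infty)$. So every bracket is positive.
- Suppose $p$ is even. The ratio $\nu_{2j+1}/\nu_{2j}$ is strictly decreasing in $j\in\mathbb Z$, by strict log-concavity of $\varphi$. If the first bracket is nonnegative, all later ones are positive. If it is negative, then $\nu_{2j}-\nu_{2j+1}<0$ for all $2j<p$. These differences sum over $\mathbb Z$ to $\Delta(u)$, so $J(x)>\Delta(u)\ge0$.

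**Step 4: The least favorable generator.** Given $G=y$, choose

$$M=y-\rho,\quad y+\rho,\quad\text{or}\quad0\qquad\text{with probabilities}\qquad\frac{J(y-\rho)}{\nu(y)},\quad\frac{J(y+\rho)}{\nu(y)},\quad\frac{\Delta(y)}{\nu(y)}.$$

These probabilities sum to one by (10). The last option occurs only when $|y|<\rho$, so $|M-G|\le\rho$.

Given $M=x\ne0$, the variable $G$ equals $x\pm\rho$ with probabilities proportional to $1/\ell(x\pm\rho)$. By (7), $(x\pm\rho)-g(x)=\pm\ell(x\pm\rho)$. Hence $\mathbb E[G\mid M=x]=g(x)$ and $|G-g(x)|=\ell(G)$.

If the event $M=0$ has positive probability, then on it $G$ has an even density proportional to $\Delta/\ell$. Its mean is $0=g(0)$, and $|G|=\ell(G)$ by Step 2.

Lemma 1(b) therefore gives $V_1(\rho)\ge\mathbb E\,\ell(G)^2$, matching Step 1.

**Step 5: Uniqueness and asymptotics.** Against this generator, $\bar X+\tilde g(M)$ has risk $V_1(\rho)+\mathbb E(\tilde g(M)-g(M))^2$. Since $J>0$, optimality forces $\tilde g=g$ Lebesgue-almost everywhere. In particular, neither $\bar X$ nor $\mu_Z$ is optimal, so $V_1(\rho)<\min\{\rho^2,1\}$.

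If $\sqrt kK\le1$, concavity shows that the minimum defining $h$ is attained by its second entry, and likewise for the maximum in (9). Then

$$V_1(\rho)=4\rho^2\int_{-\rho}^{\rho}\frac{F(u)F(u+2\rho)}{F(u)+F(u+2\rho)}\,du=\rho^2\Big(1-\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\theta_2(z)^2}{\theta_3(z)}\,dz\Big).\tag{11}$$

As $\rho\to0$ we have $q\to0$ and $\sqrt kK\to0$. Substituting $\theta_2(z)=2q^{1/4}(\cos z+O(q^2))$ and $\theta_3(z)=1+O(q)$ into (11) gives (3). ∎

## V. Numerical Illustration

The values below are evaluations of our formulas, not simulations. For $d=1$ and $N=\infty$, the table shows the fraction of the MSE $\epsilon^2$ that is removed by using the true samples. Formula (11) applies at all three radii.

| $\rho$ | Fixed $\mathbb Q$, linear estimator of [1] | Full reuse, optimal estimator (2) |
|---|---|---|
| 0.5 | 20% | 0.010% |
| 0.75 | 36% | 2.5% |
| 1 | 50% | 16.8% |

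For every $d\ge2$, the last column would be exactly zero at these radii.

Next take the sample sizes $n=20$ and $N=1000$ used in [1], with $r^2=1/20$. Theorem 3 gives $n_{\rm eff}\approx39.6$, $29.6$ and $20$ for $m=0$, $10$ and $20$.

Overlooking reuse can be worse than discarding the generator. Let $N=\infty$, $a=r\sqrt n$ and $\Sigma_X=\kappa\delta^2I/d$. The estimator of [1] gives $\bar X$ the weight $a^2/(1+a^2)$. The generator that translates $\mathbb P$ by $a(\bar X-\mu)$ satisfies (MS). Against it, that estimator has $\big(\frac{a^2+a}{a^2+1}\big)^2$ times the MSE of $\bar X$. This factor is about $1.46$ at $a=1+\sqrt2$.

## VI. Conclusion

A Wasserstein guarantee lets two data sources add their precisions when the auxiliary distribution is fixed in advance. Once that distribution may depend on the true samples, the worst-case gain vanishes below a sharp threshold in every dimension $d\ge2$. In the scalar Gaussian model a gain survives, attained by a periodic correction, but it is exponentially small for accurate generators. Samples withheld from the generator keep their full value in Theorem 3.

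Three quantities are bounded here but not determined exactly: $\rho_d$ for fixed $d\ge2$, the value of $V_d$ above that threshold, and $R_{\rm AS}$ for finite $N$ and fixed $d$.

## References

[1] B. Han, D. Akhtiamov, R. Ghane, and B. Hassibi, "Robust mean estimation with auxiliary samples," arXiv:2501.18095, 2025.

[2] S. Tamano and Y. Kimura, "Error-controlled borrowing from external data using Wasserstein ambiguity sets," arXiv:2602.20503, 2026.

[3] G. Casella and W. E. Strawderman, "Estimating a bounded normal mean," *Ann. Statist.*, vol. 9, 1981.

[4] P. Chao and E. Dobriban, "Minimax statistical estimation under Wasserstein contamination," arXiv:2308.01853.

[5] B. Zhu, J. Jiao, and J. Steinhardt, "Generalized resilience and robust statistics," *Ann. Statist.*, vol. 50, 2022.

[6] D. Kua and Y. Song, "Generative data augmentation without external data: An empirical and theoretical study on deep networks," arXiv:2611.21467, 2026.

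[7] Z. Huang et al., "Synthetic stochastic time series from generative models," arXiv:2610.30406, 2026.

[8] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conf.*, 1997.

[9] C. Cros, P.-O. Amblard, C. Prieur, and J.-F. Da Rocha, "Optimality of split covariance intersection fusion," arXiv:2307.14741, 2023.

[10] U. D. Hanebeck, J. Horn, and G. Schmidt, "On combining statistical and set-theoretic estimation," *Automatica*, vol. 35, 1999.

[11] T. van Ommen, W. M. Koolen, T. E. Feenstra, and P. D. Grünwald, "Robust probability updating," *Int. J. Approx. Reason.*, vol. 74, 2016.

[12] *NIST Digital Library of Mathematical Functions*, Chapters 20 and 22.

[13] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

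## Appendix A: Proof of Theorem 2

By Lemma 1(c), the set of radii with $V_d(\rho)=\rho^2$ is closed under decreasing $\rho$ and under increasing limits. It therefore suffices to bound its supremum $\rho_d$.

**Upper bound.** For $s\in[0,1]$, the estimator $(1-s)\mu_Z+s\bar X$ has MSE at most $\mathbb E\big((1-s)\rho+s|G|\big)^2$. At $s=0$ this expression equals $\rho^2$ and has derivative $2\rho(\mathbb E|G|-\rho)$. Hence $\rho_d\le\mathbb E|G|$. Stirling's formula gives $(\mathbb E|G|)^2=d-\frac12+o(1)$.

**Building blocks.** Fix $a\ge0$, and let $S\in[\,|\rho-a|,\rho+a]$ be random with $\mathbb ES^2=\rho^2+a^2$. Then $S^2=\rho^2+a^2+2a\rho C$ for a centered variable $C\in[-1,1]$. Let $\xi$ be an independent fair sign, and let $e_1,e_2$ be orthonormal vectors. The vector

$$ae_1+\rho\big(Ce_1+\xi\sqrt{1-C^2}\,e_2\big)\tag{12}$$

has norm $S$ and mean $ae_1$, and it lies at distance exactly $\rho$ from its mean. Call any positive multiple of the law of such an $S$ a *block*. Writing $[s]$ for a unit mass at $s$, we have two families of blocks:

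1. $[s]$ for $s\ge\rho$, obtained with $a^2=s^2-\rho^2$.
2. $[\rho-x]+w(x,y)[\rho+y]$ for $0<x\le y\le\rho$, obtained with $a=y$, where

$$w(x,y)=\frac xy+\frac{y^2-x^2}{2\rho y}.$$

Suppose that the law of $|G|$ is a mixture of blocks. Draw a block, draw (12), and apply an independent uniformly random orthogonal matrix $O$. The result is rotation invariant with the radial law of $G$, so we may call it $G$. The vector $M=aOe_1$ satisfies $|G-M|=\rho$ and $\mathbb E[G\mid M]=M$. Lemma 1 then gives $V_d(\rho)=\rho^2$.

Any leftover mass on $[\rho,\infty)$ is a mixture from the first family. So it is enough to exhaust the mass below $\rho$ using the second family, without exceeding the mass available above $\rho$.

**The bound $\rho_d^2\ge d-1$.** Let $p(s)\propto s^{d-1}e^{-s^2/2}$ be the density of $|G|$. For $0<x<\rho$,

$$\log\frac{p(\rho+x)}{p(\rho-x)}=2(d-1)\operatorname{artanh}(x/\rho)-2\rho x.\tag{13}$$

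If $\rho^2\le d-1$, this is nonnegative. Since $w(x,x)=1$, the blocks with $y=x$, mixed with weight $p(\rho-x)\,dx$, have the required property.

**The sharp asymptotic bound.** Fix $\lambda\in(0,\frac12)$, take $\rho^2=d-1+\lambda$, and let $d\to\infty$. Put $D(x)=p(\rho+x)-p(\rho-x)$.

On bounded intervals, (13) equals $\frac2\rho(x^3/3-\lambda x)+O(\rho^{-3})$. It is strictly convex on $(0,\rho)$ and vanishes at $0$ with negative slope. Thus $D<0$ on $(0,x_d)$ and $D>0$ on $(x_d,\rho)$, where $x_d\to\sqrt{3\lambda}$. By Stirling's formula, $p(\rho+x)\to e^{-x^2}/\sqrt\pi$ locally uniformly. Therefore

$$\rho D(x)\to\frac2{\sqrt\pi}\Big(\frac{x^3}3-\lambda x\Big)e^{-x^2}\quad\text{locally uniformly.}$$

Moreover,

$$\int_0^\infty x\Big(\frac{x^3}3-\lambda x\Big)e^{-x^2}dx=\frac{\sqrt\pi}4\Big(\frac12-\lambda\Big)>0 .$$

We can therefore fix $L$ so large that the quantities

$$A=\int_0^{x_d}x|D(x)|\,dx,\qquad B=\int_{x_d}^LyD(y)\,dy$$

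satisfy $\lim\rho A<\lim\rho B$.

First remove the blocks with $y=x$, using the weight $\min\{p(\rho-x),p(\rho+x)\}\,dx$ on $(0,\rho)$. This leaves density $|D(x)|$ at $\rho-x$ for $x<x_d$, and no other mass below $\rho$. It leaves density $D(y)$ at $\rho+y$ for $x_d<y<\rho$.

Next mix the second family over $(0,x_d)\times(x_d,L)$ with weight $|D(x)|\,yD(y)\,dx\,dy/B$. This exhausts the mass below $\rho$. At $\rho+y$ it uses the density

$$\frac{D(y)}B\int_0^{x_d}y\,w(x,y)\,|D(x)|\,dx\le\frac{D(y)}B\Big(A+\frac{L^2}{2\rho}\int_0^{x_d}|D(x)|\,dx\Big)=D(y)\Big(\frac AB+O(\rho^{-1})\Big).$$

For large $d$ this is at most $D(y)$, so $\rho_d^2\ge d-1+\lambda$. Letting $\lambda\uparrow\frac12$ gives the asymptotic formula. The last assertion of the theorem follows from Lemma 1(c). ∎

## Appendix B: Proof of Theorem 3

Note that $0\le t\le1$ and that the weights in (4) sum to one.

**Upper bound.** Fix $\mathbb P$ and a generator. Since (4) is linear, we may rescale the data so that $\kappa\|\Sigma_X\|=1$. Then $\operatorname{Tr}\Sigma_X\le1$ and $\mathbb E\,\mathcal W_2^2\le r^2$. Define $b,c\ge0$ by

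$$b^2=\mathbb E|\mu_Z-\mu|^2,\qquad c^2=\mathbb E\big(\sqrt{\operatorname{Tr}\Sigma_Z}-\sqrt{\operatorname{Tr}\Sigma_X}\big)^2 .$$

In any coupling of $\mathbb P$ and $\mathbb Q$, split off the means and apply the reverse triangle inequality in $L^2$. This shows that $b^2+c^2\le r^2$. Minkowski's inequality gives $\mathbb E\operatorname{Tr}\Sigma_Z\le(1+c)^2$.

The held-out errors and $\bar Z-\mu_Z$ are orthogonal to each other and to the remaining error terms. Hence

$$n_{\rm eff}^2\,\mathbb E|f^*-\mu|^2\le(n-m)+\Big((1-t)\sqrt m+\frac{tb}v\Big)^2+\frac{t^2(1+c)^2}{v^2N}.$$

If $\gamma=0$, the right side is $n=n_{\rm eff}$. Otherwise, convexity bounds the middle term by $(1-t)m+tb^2/v^2$, and Cauchy–Schwarz gives

$$(1+c)^2\le(1+\gamma)(1+c^2/\gamma)=N(\gamma+c^2)/t.$$

Therefore

$$n_{\rm eff}^2\,\mathbb E|f^*-\mu|^2\le n-tm+\frac{t(b^2+c^2+\gamma)}{v^2}\le n_{\rm eff}.\tag{14}$$

Since $\|\Sigma_X\|=1/\kappa$, we obtain $R_{\rm MS}\le\kappa/n_{\rm eff}$.

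**Lower bound.** Choose units with $\kappa\delta^2=1$, so that $\epsilon=r$, and take $\mathbb P=\mathcal N(\mu,I/d)$. Then $\|\Sigma_X\|=\delta^2$.

If $mr^2\ge1$, let $\mathbb Q=\mathcal N(\frac1m\sum_{i\le m}X_i,\,I/d)$. Then $\mathbb E\,\mathcal W_2^2=1/m\le r^2$, and the $Z_j$ carry no information beyond the $X_i$.

If $mr^2<1$, put $\beta=r^2-\gamma^2-mv^2$. Since $\gamma\le\gamma_0$, we have $\beta\ge0$. By the definition of $\gamma$, either $\beta=0$ or $t=1$. Draw an independent $\zeta\sim\mathcal N(0,\beta I/d)$ and let

$$\mathbb Q=\mathcal N\Big(\mu+v\sum_{i\le m}(X_i-\mu)+\zeta,\ (1+\gamma)^2I/d\Big).$$

This generator is partly overfitted to the samples it has seen. It satisfies $\mathcal W_2^2=\gamma^2+|\mu_Z-\mu|^2$, which has mean $\gamma^2+mv^2+\beta=r^2$. We also have

$$v(1-mv)=\beta+\gamma(1+\gamma)>0,\qquad \beta+\frac{(1+\gamma)^2}N=\beta+\frac{\gamma(1+\gamma)}t=\frac{v(1-mv)}t .$$

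It follows that

$$Y=\frac{\bar Z-v\sum_{i\le m}X_i}{1-mv}\sim\mathcal N\Big(\mu,\ \frac{I}{d\,t\,(1/v-m)}\Big),$$

independently of the $X_i$. The residuals $Z_j-\bar Z$ are independent of $(X,Y)$, and their law does not involve $\mu$.

In both cases, under the prior $\mu\sim\mathcal N(0,TI/d)$, the posterior is Gaussian with covariance $(n_{\rm eff}+1/T)^{-1}I/d$. The Bayes risk tends to $1/n_{\rm eff}$ as $T\to\infty$. Hence $R_{\rm MS}\ge\kappa/n_{\rm eff}$.

**Proof of (5).** The right inequality holds because (AS) implies (MS). For the left, take the generator above at radius $r'=r/\sqrt{1+\eta}$, with effective sample size $n'_{\rm eff}$. It satisfies $\mathcal W_2^2\le r'^2\max\{1,U/d\}$ for some $U\sim\chi^2_d$. By the Chernoff bound, each of the events $U/d>1+\eta$ and $U/d<1-\eta$ has probability at most $e^{-d\eta^2/8}$. Replacing $\mathbb Q$ by $\mathbb P$ on the first event gives a generator that satisfies (AS) at radius $r$.

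Among balls of a given radius, a Gaussian assigns the most mass to the one centered at its mean [13]. Apply this to the posterior in the unmodified model. Every estimator then satisfies

$$|f-\mu|^2\ge\frac{1-\eta}{n'_{\rm eff}+1/T}$$

with probability at least $1-e^{-d\eta^2/8}$. The modification changes the data with probability at most $e^{-d\eta^2/8}$. Letting $T\to\infty$ gives

$$R_{\rm AS}\ge(1-\eta)\big(1-2e^{-d\eta^2/8}\big)\,\kappa/n'_{\rm eff}.$$

Finally, apply the first inequality in (14) to the estimator tuned for $r'$, now with $b^2+c^2\le(1+\eta)r'^2$. This yields $R_{\rm MS}\le(1+\eta)\kappa/n'_{\rm eff}$, and (5) follows. ∎
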